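\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}

\title{\LARGE \bf
Amplitude Thresholds for Detecting Covert Injections into Control Packets with a Bernoulli-Gaussian Watermark
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
A Bernoulli-Gaussian watermark adds secret Gaussian noise to a control input and drops the result at secret times. We ask whether the two components together can detect attacks that neither detects alone. We consider a linear Gaussian plant and an adversary who knows the model, reads and rewrites every sensor, and adds a signal to the control packet without reading it. The added signal is lost whenever the packet is. If the Gaussian covariance is nonsingular, an injection can be hidden perfectly exactly when the adversary learns the watermark before the injection reaches the output. Our other results assume that $CB$ has full column rank $p$ and that the adversary learns each watermark one step late. Either component alone then admits perfectly stealthy injections of any size, while the combination admits none. However, a large injection reveals the drops to the adversary. Over a horizon $T\to\infty$, the critical amplitudes are $\sqrt{2\log T}$ times the boundary of a sum of two explicit ellipsoids. Strictly below this threshold, a detector forces the power of every undetected causal injection to zero. Strictly above it, an attack of unbounded power is asymptotically undetectable. Heavy-tailed noise with the same control cost extends the guarantee to amplitude $T^\theta$ for every $\theta<1/(p+4)$, and no independent and identically distributed noise of finite variance achieves a larger exponent.
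\end{abstract}

\section{Introduction}
The operator of a cyber-physical system sees the plant only through reported measurements. An adversary who has an accurate model and access to both the inputs and the sensors can therefore drive the plant and subtract the effect from the reports. This is the covert attack of Smith \cite{smith}. In a linear time invariant loop it leaves the operator's data unchanged, so it can only be detected if the loop contains a suitable secret.

Physical watermarking supplies a secret through the control input. Additive Gaussian watermarks were introduced against replay attacks in \cite{mo2009}. For several classes of plants, \cite{sk} shows that they restrict undetected sensor attacks to distortions of zero power. General linear plants are treated in \cite{hespanhol} for a parametric family of attacks, and \cite{hosseini} proves an optimality property of the Gaussian distribution in a scalar setting. Intentional packet drops were proposed as a watermark in \cite{ozel}. Weerakkody, Ozel, and Sinopoli \cite{wos} combined the two mechanisms into a Bernoulli-Gaussian watermark. They analyze reports that are independent of the watermark, and their simulations show gains over a Gaussian watermark under replay. They set additive attacks aside because such attacks preserve the watermark.

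Defenses against covert attacks usually modify the plant or its interfaces. Examples are changes to the system matrices \cite{teixeira}, modulation or coding of the input \cite{hoehn,coding}, moving targets \cite{griffioen}, combinations of a moving target with a watermark \cite{ghaderi}, and switching multiplicative filters \cite{ferrari,gallo}. Their performance has been assessed, for instance, through lower bounds on an expected detection statistic \cite{griffioen} or the output-to-output gain of a covert attack \cite{gallo}. We are not aware of a result for a noisy plant that pairs a guarantee against all causal covert attacks with a matching attack.

In this paper we ask whether the Bernoulli-Gaussian watermark can do something that neither of its components can. We consider an injection that is carried by the control packet, so that a drop removes it as well. The drop then acts as a zero-one modulation in the spirit of \cite{hoehn}. We show that this modulation alone can be evaded by an adversary who learns each drop one step late. Adding Gaussian noise changes the outcome. To preserve the noise on delivered packets, the adversary must always subtract the injection. To be consistent with dropped packets, the adversary must not.

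We prove three main results. First, for any observable plant and any nonsingular Gaussian covariance, we characterize the injections that can be hidden perfectly (Theorem \ref{thm:perfect}). The other two results concern plants for which $CB$ has full column rank $p$, and they are sharp against the adversary who learns the watermark one step late. Theorem \ref{thm:gauss} finds the exact amplitude, of order $\sqrt{\log T}$, up to which the Bernoulli-Gaussian watermark forces undetected injections to have vanishing power over $T$ steps. This extends the type of guarantee in \cite{sk} to the actuator part of a joint attack on actuators and sensors. Theorem \ref{thm:heavy} shows that the Gaussian distribution is far from optimal for this purpose: the best noise distribution of finite variance has threshold $T^{1/(p+4)}$, up to $T^{o(1)}$ factors.

\section{System Model} \label{sec:model}
We use the loop of \cite{wos}, with an injection $a_k\in\mathbb{R}^p$ added to the control packet:
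\begin{equation}
\begin{aligned}
x_{k+1} &= Ax_k+\eta_kB(u_k+a_k)+w_k,\\
y_k &= Cx_k+v_k .
\end{aligned} \label{eq:plant}
\end{equation}
Here $x_k\in\mathbb{R}^n$, $y_k\in\mathbb{R}^m$, and $\eta_k\in\{0,1\}$ indicates delivery. The noises $w_k\sim\mathcal{N}(0,Q)$ and $v_k\sim\mathcal{N}(0,R)$ are independent and identically distributed (IID), with $Q,R\succ0$. The pair $(A,C)$ is observable. Let $P$ be the steady state Kalman prediction error covariance, and set
\begin{equation*}
\Sigma=CPC^\top+R,\quad K=PC^\top\Sigma^{-1},\quad \Phi=A(I-KC).
\end{equation*}
The defender knows $\eta_k$, receives reports $y_k^v$, and computes
\begin{equation}
\begin{aligned}
z_k^v&=y_k^v-C\hat x_{k|k-1}, & \hat x_{k|k}&=\hat x_{k|k-1}+Kz_k^v,\\
u_k&=L\hat x_{k|k}+\Delta u_k, & \hat x_{k+1|k}&=A\hat x_{k|k}+\eta_kBu_k .
\end{aligned} \label{eq:filter}
\end{equation}
Without an attack, $a_k=0$ and $y_k^v=y_k$. We write $|\cdot|$ for the Euclidean norm and $\Ball$ for the closed unit ball of $\mathbb{R}^p$.

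\subsection{Watermarks}
The drop process $\{\eta_k\}$ is a stationary Markov chain whose four transition probabilities are at least $q>0$. This includes IID drops. We write $\pi_k=\Prob(\eta_k=1\,|\,\eta_{k-1})$. The inputs $\Delta u_k$ are IID with mean zero and covariance $\mathcal{Q}$. The processes $\eta,\Delta u,w,v$ are mutually independent. The \emph{Bernoulli-Gaussian watermark} is the case $\Delta u_k\sim\mathcal{N}(0,\mathcal{Q})$ with $\mathcal{Q}\succ0$.

The gain $L$ is any gain that makes $A+\eta_kBL$ mean square stable, such as the LQG gains of \cite{wos}. The attack-free loop then has a stationary regime with finite second moments, and we assume that the loop is in this regime at time $0$. Since the loop is linear given $\eta$, its LQG cost depends on the law of $\Delta u_k$ only through $\mathcal{Q}$.

\subsection{The True Innovations}
For the analysis we use a filter that sees the true inputs and outputs. Let $x_0^*=\hat x_{0|-1}$ and
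\begin{equation}
\begin{aligned}
z_k&=y_k-Cx_k^*,\\
x_{k+1}^*&=A(x_k^*+Kz_k)+\eta_kB(u_k+a_k).
\end{aligned} \label{eq:true}
\end{equation}
Its error satisfies
\begin{equation*}
x_{k+1}-x_{k+1}^*=\Phi(x_k-x_k^*)+w_k-AKv_k .
\end{equation*}
Thus $\{z_k\}$ is the same under every attack. It is IID $\mathcal{N}(0,\Sigma)$ and independent of $(\hat x_{0|-1},\eta,\Delta u)$. Without an attack, $z_k^v=z_k$.

\section{Attack Model} \label{sec:attack}
\subsection{Attacker Capabilities}
The attack starts at time $0$. The attacker knows the model, the watermark distributions, and the detector. Let $\omega$ consist of $\hat x_{0|-1}$, $\eta_{-1}$, and the attacker's independent private randomness. Fix a delay $d\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item The attacker knows $\omega$, reads each $y_k$, and replaces it by a report $y_k^v$.
\item The pair $(\eta_k,\Delta u_k)$ is disclosed to the attacker just after $y_{k+d}^v$ has been sent.
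\item The attacker adds $a_k$ to the control packet as in \eqref{eq:plant}.
\end{enumerate}
Precisely, $y_k^v$ is any measurable function of $\omega$, $y_{0:k}$, and the pairs $(\eta_j,\Delta u_j)$ with $0\le j<k-d$. The injection $a_k$ may also depend on the pair with $j=k-d$. The case $d=\infty$ is an attacker who never reads the inputs, as in \cite{wos}. The case $d=1$ is the strongest attacker, so a guarantee for $d=1$ holds for every $d$.

\begin{remark}
Equation \eqref{eq:plant} applies when the injection enters upstream of the drop, for example through an additively malleable ciphertext or a signal added to the line ahead of a switch. In \cite{wos} the injection bypasses the drop, and then the covert attack succeeds against every input watermark. Unlike the virtual system studied there, our attacker may use the true outputs to construct the reports.
\end{remark}

\subsection{Stealth and Protection}
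The defender's data at horizon $T$ are $\hat x_{0|-1}$, $\eta_{-1:T-1}$, $\Delta u_{0:T-1}$, and $y^v_{0:T}$. By \eqref{eq:filter}, we may replace $y^v$ by $z^v$ in this list. An attack is \emph{perfectly stealthy} if these data have their attack-free law for every $T$. The \emph{injected power} is
\begin{equation*}
\mathcal{P}_T=\frac1T\sum_{k=0}^{T-1}|a_k|^2 .
\end{equation*}
Given sets $\mathcal{U}_T\subset\mathbb{R}^p$, call an attack at horizon $T$ admissible if $a_k\in\mathcal{U}_T\cup\{0\}$ for all $k<T$.

The watermark \emph{protects against} $\mathcal{U}_T$ if there are detectors, possibly randomized, whose false alarm probabilities tend to $0$ and which satisfy, for every $\varepsilon>0$,
\begin{equation*}
\sup_{\text{admissible attacks}}\Prob(\text{no alarm},\ \mathcal{P}_T>\varepsilon)\to0 .
\end{equation*}

The watermark is \emph{defeated by} $\mathcal{U}_T$ if there are admissible attacks for which $\mathcal{P}_T\to\infty$ in probability, while the total variation distance between the law of the data and its attack-free law tends to $0$. In that case, the detection and false alarm probabilities of any detector differ by $o(1)$.

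\subsection{A One-Step Description} \label{sec:onestep}
Suppose that $d=1$ and $\operatorname{rank}CB=p$. Define
\begin{equation}
M=(B^\top C^\top\Sigma^{-1}CB)^{-1},\quad H=M^{1/2}B^\top C^\top\Sigma^{-1}. \label{eq:M}
\end{equation}
The matrix $M$ is the innovation covariance referred to the input. We have $HCB=M^{-1/2}$ and $H\Sigma H^\top=I$. Normalize the feedback command, the injection, and the additive watermark as
\begin{equation*}
(c_k,\,b_k,\,g_k)=M^{-1/2}(L\hat x_{k|k},\,a_k,\,\Delta u_k).
\end{equation*}
Let $\nu_k=Hz_{k+1}\sim\mathcal{N}(0,I)$. The remainder $z_{k+1}^\perp=z_{k+1}-CBM^{1/2}\nu_k$ is uncorrelated with $\nu_k$, hence independent of it.

When choosing $a_k$, the attacker knows $\hat x_{k|k}$, $x_k^*$, and $z_k$. By \eqref{eq:true}, reading $y_{k+1}$ is therefore equivalent to reading $z_{k+1}^\perp$ and
\begin{equation}
r_k=\eta_k(c_k+b_k+g_k)+\nu_k . \label{eq:r}
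\end{equation}
The defender can compute $\nu_k^v=Hz_{k+1}^v$ and
\begin{equation}
r_k^v=H(y_{k+1}^v-CA\hat x_{k|k})=\eta_k(c_k+g_k)+\nu_k^v . \label{eq:rv}
\end{equation}
Let $\mathcal{F}_k=\sigma(\omega,\eta_{0:k-1},\Delta u_{0:k-1},z_{0:k})$. Let $\mathcal{G}_k$ be generated by $\mathcal{F}_k$, by $z_{k+1}^\perp$, and by any coins the detector used before step $k$. Then $b_k$ and $c_k$ are $\mathcal{G}_k$-measurable, and
\begin{equation*}
r_k^v=\psi_k(r_k)
\end{equation*}
for a map $\psi_k$ determined by $\mathcal{G}_k$. Given $\mathcal{G}_k$, the variables $\eta_k,g_k,\nu_k$ are independent, the last two keep their unconditional laws, and $\eta_k=1$ with probability $\pi_k$.

Conversely, the attacker can realize a chosen map $\psi_k$ by sending $y_0^v=y_0$ and
\begin{equation*}
y_{k+1}^v=CA\hat x_{k|k}+CBM^{1/2}\psi_k(r_k)+z_{k+1}^\perp .
\end{equation*}
This gives
\begin{equation}
z_{k+1}^v=CBM^{1/2}\nu_k^v+z_{k+1}^\perp. \label{eq:realize}
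\end{equation}
A \emph{guessing attack} uses $\psi_k(r)=r-\hat\eta_k(r)b_k$, where $\hat\eta_k$ is a guess of $\eta_k$. If the guess is right at every step with $b_k\ne0$, then $z^v=z$. The defender's data then equal the attack-free data generated by the same noises and watermarks.

\subsection{Attacks on a Single Component}
Without drops, the covert attack \cite{smith} hides every injection. It reports $y_k^v=y_k-Cx_k^a$, where $x_{k+1}^a=Ax_k^a+Ba_k$ and $x_0^a=0$. Drops without additive noise also fail. The attacker can make the drop easier to observe and then degrade the observation, which is a garbling in the sense of Blackwell \cite{blackwell}.

\begin{lemma} \label{lem:drops}
Suppose that $\Delta u_k\equiv0$, $d=1$, and $\operatorname{rank}CB=p$. Every injection policy with $|c_k+b_k|\ge|c_k|$ for all $k$ can be made perfectly stealthy. In particular, for any $a\in\mathbb{R}^p$ there is a perfectly stealthy attack with $a_k\in\{a,-a\}$ for all $k$.
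\end{lemma}
\begin{proof}
Let $O_k=c_k(c_k+b_k)^\top/|c_k+b_k|^2$, with $O_k=0$ if $c_k+b_k=0$. Then $\|O_k\|\le1$ and $O_k(c_k+b_k)=c_k$. Draw a fresh $\nu_k'\sim\mathcal{N}(0,I)$ and use
\begin{equation*}
\psi_k(r)=O_kr+(I-O_kO_k^\top)^{1/2}\nu_k' .
\end{equation*}
By \eqref{eq:r} and \eqref{eq:rv}, $\nu_k^v=O_k\nu_k+(I-O_kO_k^\top)^{1/2}\nu_k'$. This vector is $\mathcal{N}(0,I)$ given $z_{k+1}^\perp$, the earlier data, and the whole sequence $\eta$. By \eqref{eq:realize}, the data have their attack-free law. The last claim follows from $|c+b|^2+|c-b|^2\ge2|c|^2$.
\end{proof}

\section{Perfect Stealth under the Joint Watermark}
We now show that the combination closes both routes of attack. This section requires no rank assumption.

\begin{theorem} \label{thm:perfect}
Consider the Bernoulli-Gaussian watermark and any delay $d$. Every perfectly stealthy attack satisfies, almost surely,
\begin{equation}
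CA^jBa_k=0\qquad(k\ge0,\ 0\le j<d). \label{eq:hidden}
\end{equation}
Conversely, every injection policy satisfying \eqref{eq:hidden} can be made perfectly stealthy. In particular, perfect stealth forces $Ba_k=0$ if $d\ge n$, and it forces $a_k=0$ for every $d$ if $\operatorname{rank}CB=p$.
\end{theorem}
\begin{proof}
For the converse, let $x_{k+1}^a=Ax_k^a+\eta_kBa_k$ with $x_0^a=0$. Under \eqref{eq:hidden}, $Cx_k^a$ involves only those $\eta_j$ with $j<k-d$. The attacker can therefore report $y_k-Cx_k^a$, and $x_k-x_k^a$ follows the attack-free loop.

Now let the attack be perfectly stealthy. Fix $k$ and a finite $t$ with $k<t\le k+d$, and define $\mathcal{F}_k$ as in Section \ref{sec:onestep}. For $k<s\le t$, both $y_s^v$ and $a_{s-1}$ are functions of $\mathcal{F}_k$ and the outputs read since time $k$.

\textit{Step 1: Decompose the residue.} The difference $\xi_s=\hat x_{s|s-1}-x_s^*$ satisfies
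\begin{align*}
\xi_{s+1}&=\Phi\xi_s+AK(y_s^v-y_s)-\eta_sBa_s,\\
z_s^v&=z_s+y_s^v-y_s-C\xi_s .
\end{align*}
Let $\bar\xi_s$ solve the first recursion from $\bar\xi_k=\xi_k$, with each $\eta_s$ replaced by $1$. Then $e_s=y_s^v-y_s-C\bar\xi_s$ is a function of $\mathcal{F}_k$ and $y_{k+1:s}$, and
\begin{equation}
z_s^v=z_s+e_s-\sum_{i=k}^{s-1}(1-\eta_i)C\Phi^{s-1-i}Ba_i . \label{eq:decomp}
\end{equation}

\textit{Step 2: All packets delivered.} Condition on the event $E_1=\{\eta_k=\dots=\eta_{t-1}=1\}$. Put $\mathcal{A}=(A+BL)(I-KC)$, so that for $k\le s<t$,
\begin{equation*}
\hat x_{s+1|s}=\mathcal{A}\hat x_{s|s-1}+(A+BL)Ky_s^v+B\Delta u_s .
\end{equation*}
Let $\bar x_s$ solve this recursion without the last term, from $\bar x_k=\hat x_{k|k-1}$. Define
\begin{equation*}
\rho_s=z_s+\sum_{i=k}^{s-1}C\mathcal{A}^{s-1-i}B\Delta u_i .
\end{equation*}
On $E_1$ we have $y_s=\rho_s+C\bar x_s-C\bar\xi_s$. By induction, $y_s$ and $e_s$ are functions of $\mathcal{F}_k$ and $\rho_{k+1:s}$ on this event.

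Write $\Delta=\Delta u_{k:t-1}$ and $\rho_{k+1:s}=G_s\Delta+z_{k+1:s}$. The conditional mean of $\Delta$ given $\mathcal{F}_k$ and $\rho_{k+1:s}$ is $\Lambda_s\rho_{k+1:s}$. Here $\Lambda_s=P_sG_s^\top(I\otimes\Sigma^{-1})$, and the posterior covariance $P_s$ is nonsingular because $\mathcal{Q}\succ0$. By stealth and \eqref{eq:decomp}, $(\Delta,\rho+e)$ has the same law as $(\Delta,\rho)$. In particular, $e$ is square integrable. Suppressing the range $k+1:s$, orthogonality gives
\begin{align*}
\E|\Delta-\Lambda_s\rho|^2&=\E|\Delta-\Lambda_s(\rho+e)|^2\\
&=\E|\Delta-\Lambda_s\rho|^2+\E|\Lambda_se|^2 .
\end{align*}
Hence $\Lambda_se=0$. Equivalently, for $k\le i<t$,
\begin{equation*}
\sum_{j=i+1}^{s}(C\mathcal{A}^{j-1-i}B)^\top\Sigma^{-1}e_j=0 .
\end{equation*}
Subtract the case $s=t-1$ from the case $s=t$, with empty sums equal to zero. This shows that $\Pi e_t=0$ on $E_1$, where $\Pi$ is the $\Sigma^{-1}$-orthogonal projection onto
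\begin{equation*}
\sum_{j<t-k}\operatorname{range}(C\mathcal{A}^jB)=\sum_{j<t-k}\operatorname{range}(C\Phi^jB).
\end{equation*}
The two spaces agree because $\mathcal{A}=\Phi+BL(I-KC)$ differs from $\Phi$ by feedback through $B$.

\textit{Step 3: One packet dropped.} Given $\mathcal{F}_k$, each pattern $\eta_{k:t-1}$ has positive probability. Given the pattern as well, $y_{k+1:t}$ has an everywhere positive density, since $y_s=Cx_s^*+z_s$. As $e_t$ is a function of $\mathcal{F}_k$ and $y_{k+1:t}$, the identity $\Pi e_t=0$ holds almost surely under every pattern.

Let $E_0$ be the event that $\eta_k=0$ and $\eta_i=1$ for $k<i<t$. On $E_0$, \eqref{eq:decomp} gives
\begin{equation*}
\Pi z_t^v=\Pi z_t-C\Phi^{t-1-k}Ba_k .
\end{equation*}
Given $E_0$, both $z_t^v$ and $z_t$ are $\mathcal{N}(0,\Sigma)$, and $z_t$ is independent of $a_k$. Comparing second moments shows that $C\Phi^{t-1-k}Ba_k=0$ on $E_0$. This holds almost surely, because $a_k$ is $\mathcal{F}_k$-measurable and $\Prob(E_0|\mathcal{F}_k)>0$.

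Varying $t$ gives $C\Phi^jBa_k=0$ for all $j<d$. Since $\Phi x=Ax$ whenever $Cx=0$, \eqref{eq:hidden} follows by induction on $j$. The final claims follow from observability and from the case $j=0$.
\end{proof}

The use of the attacker's best Gaussian estimate in Step 2 follows the approach of \cite{sk}. Step 3 is where the drops are needed.

\section{A Weighted Correlation Detector} \label{sec:detector}
Theorem \ref{thm:perfect} does not say that an injection is detected within a given horizon. For this we need a detector. From now on, $\operatorname{rank}CB=p$ and $d=1$ unless stated otherwise, and we use the notation of Section \ref{sec:onestep}.

Sums run over $0\le k<T$, and $T$ is sufficiently large. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend on neither $T$ nor the attack. An event holds \emph{with high probability} if its probability tends to $1$ uniformly over attacks.

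Suppose that $g_k$ has a density $f\ge\lambda f_\Gamma$, where $\lambda>0$ and $f_\Gamma$ is the $\mathcal{N}(0,\Gamma)$ density for some $\Gamma\succ0$. The detector tosses a private coin $\chi_k\in\{0,1\}$ that equals $1$ with probability $\lambda f_\Gamma(g_k)/f(g_k)$. Thus $\Prob(\chi_k=1)=\lambda$, and $g_k\sim\mathcal{N}(0,\Gamma)$ given $\chi_k=1$. For a Gaussian watermark we take $\chi_k\equiv1$.

Fix $\delta\in(0,1/8]$ and set
\begin{equation*}
\ell=\sqrt{2\log T},\qquad \tau=(1-\delta)\ell,\qquad V=I+\Gamma .
\end{equation*}
Let $|x|_V=(x^\top V^{-1}x)^{1/2}$, so that $|x|_V<|x|$ for $x\ne0$. Let $F(s)=e^{s^2/2}$ on $[0,\tau]$, continued along its tangent line for $s>\tau$. Put $\Psi(x)=F(|x|_V)$ and define the score
\begin{equation}
S(g,x)=\Psi(x)+\nabla\Psi(x)^\top(V\Gamma^{-1}g-x). \label{eq:score}
\end{equation}
This correlates the watermark $g$ with a nonlinear function of the report $x$. It is a scoring rule of the form introduced by Savage \cite{savage}. Scoring a report against a signal hidden from the reporter is also the idea behind peer prediction \cite{peer}. Our choice of $\Psi$ gives rare outputs enough weight to offset their low probability.

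Let $\bar S$ be the mean of $\Psi$ under $\mathcal{N}(0,V)$. Call step $k$ \emph{quiet} if $|c_k|\le\delta\ell$. Let $\varepsilon_T^2$ be the attack-free mean of $|c_0|^2\mathbf{1}\{|c_0|>\delta\ell\}$, and note that $\varepsilon_T\to0$. The detector raises an alarm unless all four of the following hold:
\begin{align}
&\sum_k\eta_k\chi_k\big(\bar S-S(g_k,r_k^v-c_k)\big)\le T^{1-\delta/2}, \label{eq:T1}\\
&\max_k|\nu_k^v|\le(1+\delta)\ell, \label{eq:T2}\\
&\sum_{k\text{ quiet}}\frac{1-\eta_k}{1-\pi_k}\Big(2^{-p/2}-e^{-|\nu_k^v|^2/2}\Big)\le T^{2/3}, \label{eq:T3}\\
&\sum_{k\text{ not quiet}}|c_k|^2\le\varepsilon_TT. \label{eq:T4}
\end{align}

Test \eqref{eq:T1} forces the attacker to subtract the injection over almost the whole range of outputs that delivered packets produce. To state this, define the deviation from exact subtraction and its integrated size by
\begin{align*}
e_k(x)&=\psi_k(c_k+b_k+x)-c_k-x,\\
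\mathcal{I}_k&=\int_{|x|_V\le\tau-1}\min(|e_k(x)|^2,1)\,\mathrm{d}x .
\end{align*}
The integral is with respect to Lebesgue measure, so rare outputs count as much as typical ones.

\begin{lemma} \label{lem:rigid}
Without an attack, \eqref{eq:T1} holds with high probability. Under any attack, with high probability either \eqref{eq:T1} fails or $\sum_k\mathcal{I}_k\le T^{1-\delta/4}$.
\end{lemma}

We defer the proof to the appendix. The attacker must use the same map $\psi_k$ when the packet is dropped. In that case $r_k=\nu_k$, and so
\begin{equation}
\nu_k^v=\nu_k-b_k+e_k(\nu_k-c_k-b_k)\qquad(\eta_k=0). \label{eq:dropped}
\end{equation}
Tests \eqref{eq:T2} and \eqref{eq:T3} look for the term $-b_k$ in this residue. Let
\begin{equation*}
\mu_k=\Prob\big(|\nu_k^v|>(1+\delta)\ell\;\big|\;\mathcal{G}_k\big).
\end{equation*}

\begin{theorem} \label{thm:detector}
Let $\mathcal{D}_0$ be a compact subset of the interior of $\mathcal{K}_0=\Ball+V^{1/2}\Ball$. There are $\delta\in(0,1/8]$ and $\gamma>0$ for which the false alarm probability tends to $0$ and the following holds. Under any attack, with high probability the absence of an alarm implies
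\begin{align}
&\sum_k\mu_k\le\log T, \label{eq:mu}\\
&\sum_{k\text{ quiet}}\min(|b_k|^2,1)\lesssim T^{1-\gamma}+N_{\rm out}, \label{eq:main}
\end{align}
where $N_{\rm out}$ is the number of quiet steps with $b_k\notin\ell\mathcal{D}_0$.
\end{theorem}
\begin{proof}
\textit{Step 1: Choose $\delta$.} We claim that there is $\delta\in(0,1/8]$ such that every $b\in\mathcal{D}_0$ with $|b|\ge1/2$ admits a point $x$ with
\begin{equation}
\begin{gathered}
|x|<1-3\delta,\qquad |x-b|_V<1-3\delta,\\
|x-b|>1+3\delta .
\end{gathered} \label{eq:geometry}
\end{equation}
By compactness, it suffices to find such a point for each fixed $b$ with $\delta=0$. Since $b$ is interior to $\mathcal{K}_0$, some $x'$ satisfies $|x'|<1$ and $|x'-b|_V<1$. If $|x'-b|>1$, we are done.

Otherwise choose $x''$ near $-b/|b|$ with $|x''|<1$ and $|x''-b|>1$. At the last point $x$ of the segment from $x'$ to $x''$ with $|x-b|\le1$, we have $|x-b|_V<1$. A point slightly further along the segment satisfies all three inequalities.

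\textit{Step 2: False alarms.} Without an attack, $\nu_k^v=\nu_k$. Lemma \ref{lem:rigid} covers \eqref{eq:T1}. Test \eqref{eq:T2} fails with probability at most $T^{1-(1+\delta)^2+o(1)}$. For $\nu\sim\mathcal{N}(0,I)$,
\begin{equation}
\E\,e^{-|\nu-b|^2/2}=2^{-p/2}e^{-|b|^2/4}. \label{eq:gaussint}
\end{equation}
The summands in \eqref{eq:T3} are therefore bounded martingale differences, and Chebyshev's inequality applies. Test \eqref{eq:T4} fails with probability at most $\varepsilon_T$ by Markov's inequality.

\textit{Step 3: Proof of \eqref{eq:mu}.} Since $(1-\mu)e^\mu\le1$, the product
\begin{equation*}
\prod_ke^{\mu_k}\mathbf{1}\{|\nu_k^v|\le(1+\delta)\ell\}
\end{equation*}
has mean at most $1$. Hence the probability that \eqref{eq:T2} holds and \eqref{eq:mu} fails is at most $1/T$. In the remaining steps we may assume that there is no alarm, that \eqref{eq:mu} holds, and that $\sum_k\mathcal{I}_k\le T^{1-\delta/4}$.

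\textit{Step 4: Injections of order $\ell$.} Let $N$ be the number of quiet steps with $b_k\in\ell\mathcal{D}_0$ and $|b_k|\ge\ell/2$. At such a step, take $x$ from \eqref{eq:geometry} for $b=b_k/\ell$. For $\nu\in\ell x+\Ball$ and $\delta\ell\ge2$, we have
\begin{gather*}
|\nu|\le(1-2\delta)\ell,\qquad |\nu-c_k-b_k|_V\le\tau-1,\\
|\nu-b_k|>(1+\delta)\ell+1 .
\end{gather*}
Suppose that $\mathcal{I}_k\le\operatorname{vol}(\Ball)/2$. Then $|e_k(\nu-c_k-b_k)|<1$ on at least half the volume of $\ell x+\Ball$. By \eqref{eq:dropped}, a drop with $\nu_k$ in that half violates \eqref{eq:T2}. Thus
\begin{equation*}
\mu_k\gtrsim T^{-(1-2\delta)^2}\ge T^{-1+\delta}.
\end{equation*}
We count these steps using \eqref{eq:mu}, and the steps with larger $\mathcal{I}_k$ using the bound on $\sum_k\mathcal{I}_k$. This gives
\begin{equation}
N\lesssim T^{1-\delta}\log T+T^{1-\delta/4}\lesssim T^{1-\delta/4}. \label{eq:N}
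\end{equation}

\textit{Step 5: Smaller injections.} Consider a quiet step with $|b_k|<\ell/2$. If $|\nu|\le\ell/8$, then $|\nu-c_k-b_k|_V\le3\ell/4\le\tau-1$. The standard Gaussian density is at most $1$, and $\Prob(|\nu_k|>\ell/8)\le T^{-1/100}$. The Cauchy-Schwarz inequality therefore yields
\begin{equation*}
\E\big[\min(|e_k(\nu_k-c_k-b_k)|,1)\,\big|\,\mathcal{G}_k\big]\le\sqrt{\mathcal{I}_k}+T^{-1/100}.
\end{equation*}
The function $e^{-|x|^2/2}$ is $1$-Lipschitz and takes values in $[0,1]$. By \eqref{eq:dropped} and \eqref{eq:gaussint}, the conditional mean of the $k$th summand of \eqref{eq:T3} is at least
\begin{equation*}
2^{-p/2}\big(1-e^{-|b_k|^2/4}\big)-\sqrt{\mathcal{I}_k}-T^{-1/100}.
\end{equation*}
There are at most $N+N_{\rm out}$ other quiet steps, and at each of them the conditional mean is at least $-1$.

The summands are bounded by $1/q$. With high probability, their sum is thus within $T^{2/3}$ of the sum of their conditional means. Moreover, $\sum_k\sqrt{\mathcal{I}_k}\le T^{1-\delta/8}$ and $1-e^{-s/4}\ge\min(s,1)/5$ for $s\ge0$. Combining these facts with \eqref{eq:T3} and \eqref{eq:N} proves \eqref{eq:main} with $\gamma=\min(\delta/8,1/100)$.
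\end{proof}

\section{The Gaussian Watermark Design} \label{sec:gauss}
With $M$ as in \eqref{eq:M}, define the Minkowski sum of ellipsoids
\begin{equation}
\mathcal{K}=M^{1/2}\Ball+(M+\mathcal{Q})^{1/2}\Ball . \label{eq:K}
\end{equation}

\begin{theorem} \label{thm:gauss}
Consider the Bernoulli-Gaussian watermark with $\operatorname{rank}CB=p$ and $d=1$. Let $\mathcal{D}\subset\mathbb{R}^p$ be compact, and let $\mathcal{U}_T=\sqrt{2\log T}\,\mathcal{D}$.
\begin{enumerate}
\item If $\mathcal{D}$ lies in the interior of $\mathcal{K}$, the watermark protects against $\mathcal{U}_T$.
\item If $\mathcal{D}$ contains a point outside $\mathcal{K}$, the watermark is defeated by $\mathcal{U}_T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\Gamma=M^{-1/2}\mathcal{Q}M^{-1/2}$ and $M^{-1/2}\mathcal{K}=\mathcal{K}_0$.

1) Apply Theorem \ref{thm:detector} with $\mathcal{D}_0=M^{-1/2}\mathcal{D}\cup\{0\}$. Admissible attacks have $N_{\rm out}=0$ and $|b_k|\lesssim\ell$. At steps that are not quiet, this implies $|b_k|\lesssim|c_k|$. By \eqref{eq:main} and \eqref{eq:T4}, with high probability the absence of an alarm implies
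\begin{equation*}
\mathcal{P}_T\lesssim\ell^2T^{-\gamma}+\varepsilon_T\to0 .
\end{equation*}

2) Take $a\in\mathcal{D}\setminus\mathcal{K}$ and put $b=M^{-1/2}a$. Since $\mathcal{K}_0$ is compact and convex, some unit vector $h$ satisfies $h^\top b>1+\kappa$, where $\kappa=(h^\top Vh)^{1/2}$. Choose $\varepsilon>0$ with
\begin{equation*}
h^\top b\ge(1+\varepsilon)(1+\kappa)+\varepsilon .
\end{equation*}
Inject $a_k=\ell a$ if $|c_k|\le\varepsilon\ell$, and $a_k=0$ otherwise. Use the guessing attack with $\hat\eta_k=\mathbf{1}\{h^\top r_k>(1+\varepsilon)\ell\}$.

With probability at least $1-2T^{-2\varepsilon}$, all $k<T$ satisfy
\begin{equation*}
h^\top\nu_k\le(1+\varepsilon)\ell,\qquad h^\top(g_k+\nu_k)>-(1+\varepsilon)\kappa\ell .
\end{equation*}
By \eqref{eq:r}, the guess is then right at every step with an injection, and the data equal the attack-free data. The total variation distance is therefore at most $2T^{-2\varepsilon}$. In the stationary attack-free loop, the fraction of steps with $|c_k|>\varepsilon\ell$ tends to $0$ in probability. Hence $\mathcal{P}_T/\ell^2\to|a|^2>0$ in probability.
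\end{proof}

The set $\mathcal{K}$ has a simple meaning. Ignoring $c_k$, the values of $r_k$ over $T$ steps fill the ball $\ell\Ball$ on drops and the ellipsoid $b_k+\ell V^{1/2}\Ball$ on deliveries. These sets are disjoint exactly when $a_k\notin\ell\mathcal{K}$. The theorem says that when they overlap by a fixed fraction of this scale, no randomization or adaptation hides an injection of positive power.

\begin{remark}
Every fixed saturation limit on $a_k$ is covered by part 1. The threshold does not depend on $L$ or on the drop probabilities, and it stays positive as $\mathcal{Q}\to0$. These parameters do affect how large $T$ must be. For example, let $A=1/2$, $B=C=R=1$, and $Q=7/8$, so that $P=1$ and $M=2$. The critical amplitude is $5\sqrt{\log T}$ for $\mathcal{Q}=5/2$, and its coefficient decreases to $4$ as $\mathcal{Q}\to0$. At $\mathcal{Q}=0$, Lemma \ref{lem:drops} hides injections of every amplitude.
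\end{remark}

\begin{remark} \label{rem:blind}
Part 1 holds for every $d$, while the attack in part 2 uses $d=1$. If the pair $\{A,A+BL\}$ has joint spectral radius below $1$, the order $\sqrt{\log T}$ is sharp even for $d=\infty$. Indeed, given $\eta$, the attack-free outputs $y_k^0$ are then centered Gaussian with uniformly bounded covariance. Hence $\max_{k\le T}|y_k^0|\le\kappa\ell$ with high probability, for some constant $\kappa$. Inject a constant $a$ with $|CBa|>2\kappa\ell$, and report $y_k-Cx_k^a$, where $x_{k+1}^a=Ax_k^a+\hat\eta_kBa$ and $x_0^a=0$. As long as the earlier guesses are right,
\begin{equation*}
y_{k+1}-CAx_k^a=\eta_kCBa+y_{k+1}^0 .
\end{equation*}
Comparing the norm of this vector with $\kappa\ell$ recovers $\eta_k$, so the data equal the attack-free data.
\end{remark}

\section{The Heavy-Tailed Watermark Design} \label{sec:heavy}
A large injection is exposed when the additive watermark nearly cancels it, because a delivery then looks like a drop. Gaussian noise makes this event exponentially rare. We therefore consider a density for $\Delta u_k$ satisfying
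\begin{equation}
f_{\Delta u}(x)\gtrsim(2+|x|)^{-p-2}\log^{-2}(2+|x|),\quad x\in\mathbb{R}^p. \label{eq:heavy}
\end{equation}
The right side, once normalized, is a symmetric density of finite variance. Condition \eqref{eq:heavy} is preserved by invertible linear maps. It can thus be met with any covariance $\mathcal{Q}\succ0$, and so at exactly the LQG cost of any given Bernoulli-Gaussian watermark.

\begin{theorem} \label{thm:heavy}
Suppose that $\operatorname{rank}CB=p$ and $d=1$. Let $\mathcal{U}_T=T^\theta\Ball$ with $\theta>0$.
\begin{enumerate}
\item If $\theta<1/(p+4)$, every watermark of Section \ref{sec:model} that satisfies \eqref{eq:heavy} protects against $\mathcal{U}_T$.
\item If $\theta>1/(p+4)$, every watermark of Section \ref{sec:model}, with any law of finite variance for $\Delta u_k$, is defeated by $\mathcal{U}_T$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The density $f$ of $g_k$ also satisfies \eqref{eq:heavy}. Hence $f\ge\lambda f_\Gamma$ for $\Gamma=4I$ and some $\lambda>0$. Since $\mathcal{K}_0=(1+\sqrt5)\Ball$, we may apply Theorem \ref{thm:detector} with $\mathcal{D}_0=3\Ball$. Assume that there is no alarm and that \eqref{eq:mu} and \eqref{eq:main} hold.

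Call step $k$ \emph{large} if $|b_k|>3\ell$ and $|c_k|\le T^\theta$. At a large step, $|b_k|>2(1+\delta)\ell+2$. By the triangle inequality, each $r\in\Ball$ satisfies at least one of
\begin{align*}
|\psi_k(r)|&>(1+\delta)\ell,\\
|\psi_k(r)+b_k|&>(1+\delta)\ell+2 .
\end{align*}
One of these holds on a set $\mathcal{W}\subset\Ball$ of at least half the volume of $\Ball$.

In the first case, the event $\{\eta_k=0,\ \nu_k\in\mathcal{W}\}$ violates \eqref{eq:T2}, so $\mu_k\gtrsim1$. In the second case, consider the event $\{\eta_k=1,\ |\nu_k|\le1,\ r_k\in\mathcal{W}\}$. On this event,
\begin{equation*}
\nu_k^v=\psi_k(r_k)+b_k+\nu_k-r_k ,
\end{equation*}
which again violates \eqref{eq:T2}. Given $\nu_k\in\Ball$, the event requires $g_k$ to lie in a translate of $\mathcal{W}$ whose points have norm at most $|b_k|+|c_k|+2\lesssim T^\theta$. In both cases, therefore,
\begin{equation*}
\mu_k\gtrsim T^{-\theta(p+2)}\log^{-2}T .
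\end{equation*}
By \eqref{eq:mu}, the number of large steps is $\lesssim T^{\theta(p+2)}\log^3T$. This also bounds $N_{\rm out}$, because $\delta\ell\le T^\theta$.

We now bound $\sum_k|b_k|^2$. The large steps contribute $\lesssim T^{\theta(p+4)}\log^3T=o(T)$. The other quiet steps have $|b_k|\le3\ell$, so by \eqref{eq:main} they contribute $\lesssim\ell^2(T^{1-\gamma}+N_{\rm out})=o(T)$. Each remaining step is not quiet and has $|b_k|\le3\ell$ or $|c_k|>T^\theta$. Either way $|b_k|\lesssim|c_k|$, so these steps contribute $\lesssim\varepsilon_TT$ by \eqref{eq:T4}. Thus $\mathcal{P}_T=o(1)$, uniformly over admissible attacks.

2) Let $\bar b=T^\theta/\|M^{1/2}\|$, and let $\mathcal{S}=\{h:\bar b/2\le|h|\le3\bar b/4\}$. Since $4\ell\le\bar b/4$, Fubini's theorem and Chebyshev's inequality give
\begin{align*}
\int_{\mathcal{S}}\Prob(|g_0+h|\le4\ell)\,\mathrm{d}h&\le\operatorname{vol}(4\ell\Ball)\,\Prob(|g_0|\ge\bar b/4)\\
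&\lesssim\ell^p\,\bar b^{-2}.
\end{align*}
Hence some $h\in\mathcal{S}$ has $\Prob(|g_0+h|\le4\ell)\lesssim\ell^pT^{-\theta(p+2)}$. Because $\theta>1/(p+4)$, we can choose $\kappa$ with
\begin{equation*}
\max(0,1-2\theta)<\kappa<\min(1,\theta(p+2)).
\end{equation*}
Inject $b_k=h-c_k$ at the steps with $k<T^\kappa$ and $|c_k|\le\bar b/4$, and nothing otherwise. At these steps $\bar b/4\le|b_k|\le\bar b$, so the attack is admissible, and $r_k=\eta_k(h+g_k)+\nu_k$.

Use the guess $\hat\eta_k=\mathbf{1}\{|r_k|>2\ell\}$. It is right whenever $|\nu_k|\le2\ell$ and $|h+g_k|>4\ell$. The probability that one of these conditions fails for some $k<T^\kappa$ is
\begin{equation*}
\lesssim T^\kappa\big(T^{-3}+\ell^pT^{-\theta(p+2)}\big)\to0 .
\end{equation*}
So the total variation distance tends to $0$. In the attack-free loop, the fraction of steps $k<T^\kappa$ with $|c_k|>\bar b/4$ tends to $0$ in probability. With high probability, therefore, $\mathcal{P}_T\gtrsim T^{\kappa+2\theta-1}\to\infty$.
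\end{proof}

\begin{remark}
The two designs can be compared through the horizon needed to protect against a large amplitude bound $\bar a$. For a single input, the Gaussian threshold corresponds to
\begin{equation*}
\log T\sim\frac{\bar a^2}{2\big(\sqrt M+\sqrt{M+\mathcal{Q}}\big)^2}.
\end{equation*}
The heavy-tailed threshold corresponds to $T=\bar a^{5+o(1)}$ at the same control cost. This does not conflict with \cite{hosseini}, which treats a different attack and a different criterion.
\end{remark}

\section{Conclusion and Future Work}
We studied covert injections that are dropped together with the control packet. Under the Bernoulli-Gaussian watermark, such an injection can be hidden perfectly only if it stays out of the output until the watermark is disclosed. For plants with $CB$ of full column rank and an attacker who learns the watermark one step late, neither component has this property alone. In that setting we found the exact amplitude threshold of the Gaussian design and the best threshold exponent among IID designs of finite variance.

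The thresholds are asymptotic, and the detector has not been tuned for short horizons. They bound the power injected at the actuators. They do not address attacks on the sensors alone, or the damage that an injection of vanishing power can do to an unstable plant. It remains open to find the exact constant for longer disclosure delays, and to obtain thresholds when $CB$ is rank deficient.

\section{Appendix: Proof of Lemma \ref{lem:rigid}}
\begin{proof}
Put $\beta=T^{1-\delta}$. Since $e^{\tau^2/2}=T^{(1-\delta)^2}$, any fixed power of $\tau$ times $e^{\tau^2/2}$ is $o(\beta)$.

\textit{Step 1: Properties of $\Psi$.} The function $\Psi$ is convex and continuously differentiable. Use the coordinates $\tilde x=V^{-1/2}x$, and write $s=|\tilde x|=|x|_V$. For $s<\tau$, the Hessian in these coordinates is $e^{s^2/2}(I+\tilde x\tilde x^\top)$. For $s>\tau$, its radial eigenvalue is $0$ and its other eigenvalues are $\tau e^{\tau^2/2}/s$. Since $V^{-1}\preceq I$, the gradient $\nabla\Psi$ is Lipschitz with constant at most $(1+\tau^2)e^{\tau^2/2}\le\beta$.

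Define the Bregman divergence
\begin{equation*}
D(x,x')=\Psi(x)-\Psi(x')-\nabla\Psi(x')^\top(x-x').
\end{equation*}
Every convex function on $\mathbb{R}^p$ with $\beta$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov}
\begin{equation}
|\nabla\Psi(x)-\nabla\Psi(x')|^2\le2\beta D(x,x'). \label{eq:coco}
\end{equation}

For a lower bound on $D$, let $|x|_V\le\tau-1$ and $\varphi(t)=\Psi(x+th)$. Then $\varphi'$ is Lipschitz, and $D(x,x+h)=\int_0^1t\varphi''(t)\,\mathrm{d}t$. For $0<t<\min(1,1/|h|)$, we have $|x+th|_V<\tau$ and $|x+th|_V^2\ge|x|_V^2-2\tau$. On this interval,
\begin{equation*}
\varphi''(t)\ge e^{|x|_V^2/2-\tau}\,|h|^2/\|V\| .
\end{equation*}
As $\varphi''\ge0$ elsewhere, we obtain
\begin{equation}
D(x,x+h)\ge\frac{e^{|x|_V^2/2-\tau}}{2\|V\|}\min(|h|^2,1). \label{eq:lower}
\end{equation}

\textit{Step 2: The score of an honest report.} Write
\begin{equation*}
\iota_k=\eta_k\chi_k,\quad \rho_k=g_k+\nu_k,\quad \zeta_k=V\Gamma^{-1}g_k-\rho_k .
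\end{equation*}
Given $\mathcal{G}_k$ and $\iota_k=1$, the vectors $\rho_k$ and $\zeta_k$ are centered, jointly Gaussian, and uncorrelated. They are thus independent, with covariances $V$ and $I+\Gamma^{-1}$. Put $\sigma^2=\|I+\Gamma^{-1}\|\ge1$. By \eqref{eq:score},
\begin{equation*}
S(g_k,\rho_k)=\Psi(\rho_k)+\nabla\Psi(\rho_k)^\top\zeta_k,
\end{equation*}
which has conditional mean $\bar S$.

Both $\Psi(x)$ and $|\nabla\Psi(x)|$ are at most $(1+s^2)e^{\min(s,\tau)^2/2}$. The conditional second moment of the score is therefore
\begin{align*}
&\lesssim\int_0^\infty(1+s^2)^2s^{p-1}e^{\min(s,\tau)^2-s^2/2}\,\mathrm{d}s\\
&\lesssim\tau^{p+4}e^{\tau^2/2}=o(\beta).
\end{align*}
The variables $\iota_k(\bar S-S(g_k,\rho_k))$ are martingale differences. By Chebyshev's inequality, with high probability
\begin{equation}
\Big|\sum_k\iota_k\big(\bar S-S(g_k,\rho_k)\big)\Big|\le T^{1-\delta/2}. \label{eq:honest}
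\end{equation}
This sum does not depend on the attack. Without an attack, $r_k^v-c_k=\rho_k$ whenever $\iota_k=1$, so \eqref{eq:honest} proves the first claim.

\textit{Step 3: The loss from a false report.} When $\iota_k=1$, the report is $r_k^v-c_k=\rho_k^v$, where $\rho_k^v=\rho_k+e_k(\rho_k)$. Define the loss $X_k=\iota_k(S(g_k,\rho_k)-S(g_k,\rho_k^v))$. By \eqref{eq:score},
\begin{equation*}
X_k=\iota_k\Big(D(\rho_k,\rho_k^v)+\big(\nabla\Psi(\rho_k)-\nabla\Psi(\rho_k^v)\big)^\top\zeta_k\Big).
\end{equation*}
Let $t=1/(2\sigma^2\beta)$. Averaging over the Gaussian vector $\zeta_k$ and using \eqref{eq:coco} gives
\begin{equation}
\E\big[e^{-tX_k}\,\big|\,\mathcal{G}_k,\iota_k,\rho_k\big]\le e^{-t\iota_kD(\rho_k,\rho_k^v)/2}. \label{eq:mgf}
\end{equation}
Let $Y_k$ be the right side of \eqref{eq:lower} at $x=\rho_k$ and $h=e_k(\rho_k)$, multiplied by $\iota_k\mathbf{1}\{|\rho_k|_V\le\tau-1\}$. Then $Y_k\le\iota_kD(\rho_k,\rho_k^v)$ and $0\le Y_k\le\beta$. The factor $e^{|\rho_k|_V^2/2}$ in $Y_k$ cancels the exponential in the $\mathcal{N}(0,V)$ density. Since $\Prob(\iota_k=1|\mathcal{G}_k)\ge q\lambda$, there is a constant $\kappa_0>0$ with
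\begin{equation*}
\E[Y_k\,|\,\mathcal{G}_k]\ge4\kappa_0e^{-\tau}\mathcal{I}_k .
\end{equation*}
We have $tY_k/2\le1$, and $e^{-y}\le1-y/2$ for $y\in[0,1]$. Hence \eqref{eq:mgf} yields
\begin{equation*}
\E\big[e^{-tX_k}\,\big|\,\mathcal{G}_k\big]\le1-\tfrac t4\E[Y_k|\mathcal{G}_k]\le\exp(-t\kappa_0e^{-\tau}\mathcal{I}_k).
\end{equation*}

\textit{Step 4: Sum over time.} The variable $\mathcal{I}_k$ is $\mathcal{G}_k$-measurable, and $X_k$ is $\mathcal{G}_{k+1}$-measurable. Consequently,
\begin{equation*}
\E\exp\Big(t\sum_k\big(\kappa_0e^{-\tau}\mathcal{I}_k-X_k\big)\Big)\le1 .
\end{equation*}
By Markov's inequality, with probability at least $1-1/T$,
\begin{equation*}
\kappa_0e^{-\tau}\sum_k\mathcal{I}_k\le\sum_kX_k+2\sigma^2\beta\log T .
\end{equation*}
If \eqref{eq:T1} and \eqref{eq:honest} hold, then $\sum_kX_k\le2T^{1-\delta/2}$. Since $e^\tau=T^{o(1)}$, we conclude that $\sum_k\mathcal{I}_k\le T^{1-\delta/4}$ for all sufficiently large $T$. None of the constants or error probabilities depends on the attack.
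\end{proof}

\end{document}
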